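\documentclass{amsart}
\usepackage{amssymb,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title[One dual IRLS step in Laplacian learning]{One dual IRLS step removes the degeneracy of Laplacian learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We analyze the dual iteratively reweighted least-squares scheme for semi-supervised learning with finitely many labels. On random geometric graphs, one unregularized step after the Laplace solve has a continuum limit that attains the labels with the singularity of a $p$-harmonic function. The required scaling is sharp, coincides with the one known for the exact minimizer of the $p$-Dirichlet energy, and is no restriction for $p=\infty$. For finite $p$ and a suitable regularization, the scheme reaches any prescribed tolerance with a number of linear solves that does not grow with the number of data points.
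\end{abstract}
\maketitle

\section{Introduction}
Laplacian learning \cite{ZGL03} propagates labels through a similarity graph by solving one linear system. If the labels are fixed and the number $N$ of data points grows, its solution becomes almost constant and meets the labels only through spikes \cite{NSZ09}. A standard remedy \cite{ECRWJ16,FCL22} is to minimize, subject to the labels and with a large exponent $p$, the energy
\begin{align*}
\sum_{x,y}\nu(x,y)\,|v(x)-v(y)|^p .
\end{align*}
Suppose that the points are sampled in dimension $d$ and joined if their distance is less than $\eps$. Slep\v{c}ev and Thorpe \cite{ST19} showed that the minimizers retain the labels as $N\to\infty$ if $N\eps^p\to0$, which forces $p>d$, and lose them if $N\eps^p\to\infty$. This result concerns exact minimizers, which are costly. For $M$ edges, the algorithms in \cite{AKPS24,ENV25} use about $M^{(p-2)/(3p-2)}$ linear solves. In practice one often relies on continuation in $p$ \cite{FCL22,Liv26}.

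Building on \cite{DFTW20,BDS23}, Storn \cite{Sto26} proposed the dual iteratively reweighted least-squares (dIRLS) scheme for this problem. Without regularization, its weight update is that of Rice and Usow \cite{RU68}, and for $p=\infty$ that of Lawson \cite{Law61}. The experiments in \cite{Sto26} show an effect that the convergence theory does not explain: the entire gain in classification accuracy occurs in the first step after the Laplace solve. Moreover, the contraction factor proven there tends to one as $N\to\infty$, see Remark~\ref{rem:Contrast}. We address both points with the following results.
\begin{enumerate}
\item \emph{One step suffices.} If $N\eps^p\to0$, the first unregularized iterate converges to the solution of an explicit linear equation. This limit attains each label $z$ like $|x-z|^{(p-d)/(p-1)}$, as a $p$-harmonic function does. The same behavior holds, along subsequences, for all later iterates (Theorem~\ref{thm:Limit}). For $p=\infty$ there is no upper restriction on $d$ or on the rate at which $\eps\to0$.
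\item \emph{The condition is sharp.} If $N\eps^p$ stays away from zero, every iterate has a spike. If $N\eps^p\to\infty$, the first iterate collapses (Theorem~\ref{thm:Sharp}).
\item \emph{The iteration count does not grow with $N$.} Let $N\eps^p\to 0$. With a lower cut-off computed from the Laplace solve, $\mathcal{O}(\mathrm{tol}^{-(p-2)/p}\log(1/\mathrm{tol}))$ steps give a relative dual energy error $\mathrm{tol}$ for all large $N$ (Theorem~\ref{thm:Count}).
\end{enumerate}

The mechanism is simple. Although the Laplace solution flattens, its normalized flux does not, and it behaves like $|x-z|^{1-d}$ near a label $z$. The next weight is thus $|x-z|^{-\alpha}$ with $\alpha=(d-1)(p-2)/(p-1)$. A point has positive capacity for this weight if and only if $\alpha>d-2$, that is, $p>d$.

Calder and Slep\v{c}ev \cite{CS20} discovered that singular weights with $\alpha>d-2$ restore well-posedness. They prescribe these weights in terms of the distance to the labels. Miller and Calder \cite{MC23} compute weights from the values of a graph Poisson solution and analyze a continuum model. The link between the Laplace solution and Poisson equations with point sources is due to \cite{CCTS20}, and \cite{BCMHY24} proves convergence for such equations if $\eps$ is larger than about $N^{-1/(3d)}$. In contrast, the dIRLS weights are built from the \emph{edge differences} of a random discrete solution. They blow up at the labels and degenerate at every point in some directions. Convergence in an integral norm would not exclude a thin layer of small weights that cuts the graph. We therefore prove a Schauder estimate that controls every single edge and whose hypotheses reproduce themselves under the iteration. Related estimates for the standard graph Laplacian are given in \cite{CGL22,AV23}.

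Section~\ref{sec:Model} introduces the scheme and proves a non-asymptotic version of the first result for graphs of bounded degree. Section~\ref{sec:Limit} establishes the continuum limit and its sharpness. Section~\ref{sec:Reg} treats the regularized scheme, and Section~\ref{sec:App} returns to classification.

\section{The graph $p$-Laplacian with few labels}\label{sec:Model}
Throughout, $p\in(2,\infty]$ and $d$ is a dimension. We set, with $q=1$ for $p=\infty$,
\begin{align*}
q\coloneqq\frac{p}{p-1},\qquad \theta\coloneqq2-q=\frac{p-2}{p-1},\qquad \lambda\coloneqq d-q(d-1)=\frac{p-d}{p-1}.
\end{align*}

\subsection{Minimization problem}
Let $(V,E)$ be a finite connected graph, where $E\subset V\times V$ is symmetric and carries symmetric weights $\nu(x,y)>0$. For $S\subset E$ we write $\int_Sf\coloneqq\sum_S f\,\nu$. We omit $S$ if $S=E$ and denote the associated norms by $\|\cdot\|_s$. Given a length $\eps>0$, the discrete gradient is
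\begin{align*}
Dv(x,y)\coloneqq\big(v(y)-v(x)\big)/\eps .
\end{align*}
The labels are given by $L\subset V$ and a function $g\colon L\to\{0,1\}$ that takes both values. Let $V_g$ and $V_0$ consist of the functions on $V$ that equal $g$ and $0$ on $L$, respectively. The unit flows and the dual energy are
\begin{align*}
\Sigma\coloneqq\Big\{\tau\in\R^E\colon\int\tau\,Dv=1\text{ for all }v\in V_g\Big\},\qquad J^*(\tau)\coloneqq\frac1q\int|\tau|^q .
\end{align*}
Every $\tau\in\Sigma$ satisfies, with the currents $c_z(\tau)\coloneqq\int\tau\,D\one_z$,
\begin{align}\label{eq:Currents}
\int\tau\,Dv=\sum_{z\in L}c_z(\tau)\,v(z)\qquad\text{for all }v\in\R^V.
\end{align}
The currents sum to $1$ over $\{g=1\}$ and to $-1$ over $\{g=0\}$. For $p<\infty$ let
\begin{align*}
u\coloneqq\argmin_{v\in V_g}\|Dv\|_p\qquad\text{and}\qquad\sigma\coloneqq|Du|^{p-2}Du/\|Du\|_p^p .
\end{align*}
Then $\sigma\in\Sigma$ and $\|\sigma\|_q\|Du\|_p=1$. By H\"older's inequality, $\sigma$ minimizes $J^*$ over $\Sigma$.

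\subsection{Dual IRLS}
Starting from $a^0\coloneqq1$, the unregularized scheme computes
\begin{align}\label{eq:Solve}
u^n\in\argmin_{v\in V_g}\int a^n|Dv|^2,\qquad \cC_n\coloneqq\int a^n|Du^n|^2,\qquad\sigma^n\coloneqq\frac{a^nDu^n}{\cC_n}\in\Sigma
\end{align}
and updates the weights by
\begin{align}\label{eq:Update}
a^{n+1}\coloneqq|\sigma^n|^\theta .
\end{align}
Thus $u^0$ is the Laplace solution. Dividing by $\cC_n$, which is positive by Lemma~\ref{lem:Flux}, does not affect the primal iterates. If some weights vanish, we select as $u^n$ any limit point of the minimizers for the weights $a^n\vee t$ as $t\searrow0$. Hence $u^n$ obeys the discrete maximum principle, and $0\le u^n\le1$. In particular, $c_z(\sigma^n)$ has the sign of $2g(z)-1$ or vanishes, and the set $S_z$ of edges with endpoint $z\in L$ satisfies
\begin{align}\label{eq:Star}
\int_{S_z}|\sigma^n|=\eps\,|c_z(\sigma^n)|\le\eps .
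\end{align}
Since $q+\theta=2$, the Cauchy--Schwarz inequality gives for all $F\in\R^E$
\begin{align}\label{eq:CS}
\Big(\int\sigma^nF\Big)^2\le\int_{\{F\ne0\}}|\sigma^n|^q\;\int a^{n+1}F^2 .
\end{align}

\begin{lemma}[Flux estimates]\label{lem:Flux}
Let $Q\coloneqq\|\sigma^0\|_q^q$, $n\in\mathbb{N}_0$, and $S\subset E$. Then
\begin{align}\label{eq:Propagation}
\cC_{n+1}\ge\frac1Q\qquad\text{and}\qquad\frac1Q\int_S|\sigma^n|^q\le\Big(\frac1Q\int_S|\sigma^0|^q\Big)^{(\theta/2)^n}.
\end{align}
If $0<t\le1$ and $S$ contains all edges with an endpoint in $\{u^{n+1}<t\}$, then
\begin{align}\label{eq:Level}
t\le\cC_{n+1}\int_S|\sigma^n|^q .
\end{align}
\end{lemma}
\begin{proof}
The choice $F=Du^{n+1}$ in \eqref{eq:CS} gives $1\le\cC_{n+1}\|\sigma^n\|_q^q$. By H\"older's inequality,
\begin{align*}
\int_S|\sigma^{n+1}|^q=\cC_{n+1}^{-q}\int_S\big(a^{n+1}|Du^{n+1}|^2\big)^{q/2}(a^{n+1})^{q/2}\le\cC_{n+1}^{-q/2}\Big(\int_S|\sigma^n|^q\Big)^{\theta/2}.
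\end{align*}
These two bounds yield \eqref{eq:Propagation} by induction. The function $\varphi\coloneqq(u^{n+1}\wedge t)/t\in V_g$ satisfies $t|D\varphi|^2\le Du^{n+1}D\varphi$, and so $t\int a^{n+1}|D\varphi|^2\le\cC_{n+1}$. Taking $F=D\varphi$ in \eqref{eq:CS} proves \eqref{eq:Level}.
\end{proof}

\subsection{Graphs of bounded degree}
Lemma~\ref{lem:Flux} already excludes a collapse on graphs that satisfy, for some $d>2$, the Sobolev inequality
\begin{align}\label{eq:Sobolev}
\min_{c\in\R}\Big(\sum_{x\in V}|v(x)-c|^{\frac{2d}{d-2}}\Big)^{\frac{d-2}{d}}\le\Lambda\sum_{(x,y)\in E}|v(x)-v(y)|^2\qquad\text{for all }v\in\R^V.
\end{align}
Cubes in $\mathbb{Z}^d$ are examples.

\begin{theorem}[No collapse]\label{thm:Sparse}
Let $2<d<p\le\infty$. Suppose that the graph has $N$ vertices, equal edge weights, degrees at most $\Lambda$, and satisfies \eqref{eq:Sobolev}. Suppose that labels with different values have graph distance at least $N^{1/d}/\Lambda$. Then there is a constant $c=c(d,p,\Lambda)>0$ such that, for all $n\ge1$ and $t\in(0,1]$, each of the sets $\{u^n<t\}$ and $\{u^n>1-t\}$ has at least $(ct)^{s_n}N$ elements, where $s_n\coloneqq(2/\theta)^{n-1}d/\lambda$.
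\end{theorem}
The Laplace solution behaves very differently. Comparing it with the indicator of $\{g=1\}$ and using \eqref{eq:Sobolev} shows that it differs from some constant by more than $t$ on at most $(2\Lambda^2|L|/t^2)^{d/(d-2)}$ vertices, regardless of $N$.
\begin{proof}
We normalize $\eps=N^{-1/d}$ and $\nu=1/N$. Write $\sigma^0=Dv$, where $v$ has median zero, and let $v_t\coloneqq(-t)\vee v\wedge t$ for $t>0$. By \eqref{eq:Currents} we have $\|Dv_t\|_2^2\le\int\sigma^0Dv_t\le2t$. By \eqref{eq:Sobolev}, the fraction of vertices with $|v|>t$ is therefore $\lesssim t^{-d/(d-2)}$. Choosing $t=s^{(d-2)/(d-1)}$, in the spirit of \cite{BG89}, we obtain
\begin{align*}
\nu(\{|\sigma^0|>s\})\lesssim t^{-d/(d-2)}+t/s^2\lesssim s^{-d/(d-1)}\qquad\text{for all }s>0.
\end{align*}
Since $q<d/(d-1)$, this implies $\int_S|\sigma^0|^q\lesssim\nu(S)^{\lambda/d}$ for all $S\subset E$, and in particular $Q\lesssim1$. The separation of the labels provides $\varphi\in V_g$ with $|D\varphi|\le\Lambda$. Thus $\cC_n\lesssim\int|\sigma^{n-1}|^\theta\lesssim1$. Now \eqref{eq:Propagation} and \eqref{eq:Level} give $t\lesssim\nu(S)^{1/s_n}$ for the set $S$ of edges that touch $\{u^n<t\}$. The degree bound proves the claim for this set, and replacing $g$ by $1-g$ proves it for the other.
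\end{proof}

\section{Continuum limit of the dual IRLS scheme}\label{sec:Limit}
\subsection{Random geometric graphs}
Let $\cM\subset\R^\ell$ be a smooth compact connected manifold without boundary of dimension $d\ge2$. We fix a finite set $L\subset\cM$ with labels $g$. The set $V$ consists of $L$ and $N$ independent samples from a smooth positive density $\rho$ on $\cM$. Let $\eta$ be Lipschitz continuous, positive on $[0,1)$, zero on $[1,\infty)$, and normalized by $\int_{\R^d}\eta(|h|)h_1^2\dd h=1$. The edges are all pairs with $|x-y|<\eps$, including $x=y$, and we set
\begin{align*}
\zeta\coloneqq(y-x)/\eps\qquad\text{and}\qquad\nu(x,y)\coloneqq N^{-2}\eps^{-d}\,\eta(|\zeta|).
\end{align*}
We assume that $\eps=\eps_N$ stays slightly above the connectivity threshold:
\begin{align}\label{eq:Scaling}
\eps\to0\qquad\text{and}\qquad N\eps^d/(\log N)^k\to\infty\quad\text{for all }k\in\mathbb{N}.
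\end{align}
The decisive parameter is
\begin{align*}
\beta_N\coloneqq N^{q-1}\eps^q=\eps^\lambda(N\eps^d)^{q-1}.
\end{align*}
For $p<\infty$, the condition $\beta_N\to0$ means $N\eps^p\to0$ and forces $p>d$. For $p=\infty$ it always holds.

Vertex functions $v_N$ converge to $U$ \emph{locally uniformly} in an open set $\Omega\subset\cM$ if $\max_{V\cap K}|v_N-U|\to0$ for all compact $K\subset\Omega$. For edge functions we require the same of $|f_N(x,y)-f(x,\zeta)|$ over all edges with $x\in K$. We usually omit the index $N$. For $O\subset\cM$ and an edge function $f$, the integral $\int_Of$ extends over the edges with $x\in O$. Geodesic balls and neighborhoods are denoted by $B_r(\cdot)$.

Let $G$ be the solution, unique up to a constant, of
\begin{align}\label{eq:Green}
-\Div(\rho^2\nabla G)=\sum_{z\in L}\bar c_z\delta_z\qquad\text{with}\qquad\bar c_z\coloneqq\frac{(2g(z)-1)\,\rho(z)}{\sum_{z'\in L\colon g(z')=g(z)}\rho(z')}.
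\end{align}
We will see that $Z_1\coloneqq\{x\in\cM\setminus L\colon\nabla G(x)=0\}$ is compact with $\mathcal{H}^{d-2}(Z_1)<\infty$.

\begin{theorem}[Continuum limit]\label{thm:Limit}
Suppose \eqref{eq:Scaling} and $\beta_N\to0$. Then the iterates of \eqref{eq:Solve}--\eqref{eq:Update} almost surely have the following properties.
\begin{enumerate}
\item The first iterate $u^1$ converges locally uniformly in $\cM\setminus Z_1$. Its limit is the unique bounded function $U^1\in C(\cM\setminus Z_1)$ with $U^1=g$ on $L$ and
\begin{align}\label{eq:LimitPDE}
\Div\Big(\rho^2|\nabla G|^\theta\Big(I+\theta\,\frac{\nabla G\otimes\nabla G}{|\nabla G|^2}\Big)\nabla U^1\Big)=0\quad\text{in }\cM\setminus(Z_1\cup L).
\end{align}
\item Every subsequence has a further subsequence along which, for all $n\ge1$, the iterate $u^n$ converges locally uniformly in $\cM\setminus Z_n$ to a continuous function $U^n$. Here $Z_n\subset\cM\setminus L$ is compact with Hausdorff dimension at most $d-2$. For each $z\in L$ there is a constant $b_{n,z}>0$ with
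\begin{align}\label{eq:Profile}
|U^n(x)-g(z)|=\big(b_{n,z}+o(1)\big)\,|x-z|^\lambda\qquad\text{as }x\to z.
\end{align}
\end{enumerate}
\end{theorem}
The convergence is uniform in a full neighborhood of each label, so there are no spikes at any scale. The next theorem shows that this requires $\beta_N\to0$.

\begin{theorem}[Sharpness]\label{thm:Sharp}
Suppose \eqref{eq:Scaling}. There is a constant $c>0$ such that almost surely, for all large $N$ and all $n\ge1$,
\begin{align}\label{eq:Spike}
\max\big\{|u^n(y)-g(z)|\colon z\in L,\ (z,y)\in E\big\}\ge c\,\frac{\beta_N}{1+\beta_N}.
\end{align}
If $\beta_N\to\infty$, in particular if $p\le d$, the oscillation of $u^1$ on every compact subset of $\cM\setminus(Z_1\cup L)$ almost surely tends to zero.
\end{theorem}

The proofs occupy the rest of this section. All estimates are meant for large $N$. Hidden constants may depend on $\cM,\rho,\eta,L,g,p$, but not on $N$. We first remove the randomness by a transport map, as in \cite{GS16}. The quantity $\omega\coloneqq\eps+(N\eps^d)^{-1/(d+3)}$ satisfies by \eqref{eq:Scaling}
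\begin{align}\label{eq:Omega}
\omega^\gamma|\log\eps|\to0\qquad\text{for all }\gamma>0.
\end{align}

\begin{lemma}[Sampling]\label{lem:Sampling}
Almost surely, for all large $N$, there is a measurable map $T\colon\cM\to V$ that fixes $V$ and satisfies, uniformly in $x\in\cM$,
\begin{align*}
|Tx-x|\le2\omega\eps\qquad\text{and}\qquad\rho_N(x)\coloneqq\big(N\operatorname{vol}(T^{-1}\{Tx\})\big)^{-1}=\rho(x)+\mathcal{O}(\omega).
\end{align*}
\end{lemma}
\begin{proof}
A maximal $\omega\eps$-separated set has $\mathcal{O}(N)$ Voronoi cells, each of volume $\gtrsim(\omega\eps)^d$. By Chernoff's bound, the number of samples in a cell deviates from its mean by a relative error above $\omega$ with probability at most $2\exp(-c(N\eps^d)^{1/(d+3)})$. By \eqref{eq:Scaling} and the Borel--Cantelli lemma, this happens for no cell if $N$ is large. The labels add a relative error $\mathcal{O}(\omega)$. We split each cell into parts of equal volume, one for each of its vertices, and map each part to its vertex.
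\end{proof}

From now on we work on this event and identify $v$ with $v\circ T$. By construction,
\begin{align}\label{eq:Transfer}
\int f=\eps^{-d}\int_\cM\int_\cM f(Tx,Ty)\,\eta(|Tx-Ty|/\eps)\,\rho_N(x)\rho_N(y)\dd y\dd x .
\end{align}
In the same way, we obtain for continuous $f$ and uniformly in $x\in V$ that
\begin{align}\label{eq:Vertex}
N\sum_yf(x,\zeta)\,\nu(x,y)=\rho(x)\int_{T_x\cM}f(x,\zeta)\,\eta(|\zeta|)\dd\zeta+o(1).
\end{align}
Hence $\nu$ converges weakly to the measure $\dd\nu_\infty\coloneqq\rho^2\eta(|\zeta|)\dd\zeta\dd x$ on the tangent bundle. Moreover, $\nu(S_z)\eqsim1/N$, and the edges starting in a ball of radius $r\ge\eps$ have measure $\lesssim r^d$.

Fix a small radius $r_0>0$. Let $O$ be a ball $B_r(z)$ or an annulus $B_{3r}(z)\setminus B_{r/2}(z)$ with $\eps\le r\le r_0$, or let $O=\cM$ and $r=1$. The kernel in \eqref{eq:Transfer} is bounded below for $|x-y|\le\eps/2$. The nonlocal Poincar\'e inequality, which follows by chaining (cf.~\cite{Pon04}), thus gives with the mean value $(v)_O$
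\begin{align}\label{eq:Poincare}
\int_O|v-(v)_O|^2\dd x\lesssim r^2\int_{B_\eps(O)}|Dv|^2 .
\end{align}

\subsection{Interior regularity}
We call $v$ \emph{$a$-harmonic} in a set if $\int a\,Dv\,D\one_x=0$ for all its vertices $x$. The following class of weights is preserved by the iteration. It allows the weights to vanish in some directions at every vertex.

\begin{definition}[Admissible weights]
A sequence of symmetric weights $a=a_N\ge0$ is \emph{admissible} in an open set $\Omega\subset\cM$ if for every compact $K\subset\Omega$ there are $\gamma\in(0,1]$ and $\Lambda<\infty$ such that, for large $N$ and all edges with $x,x'\in K$,
\begin{gather*}
a(x,y)\le\Lambda,\qquad N\sum_ya(x,y)\,\nu(x,y)\ge1/\Lambda,\\
|a(x,y)-a(x',y')|\le\Lambda\big(|x-x'|+|\zeta-\zeta'|+\omega\big)^\gamma .
\end{gather*}
\end{definition}

\begin{lemma}[Schauder estimate]\label{lem:Schauder}
Let $a$ be admissible in $\Omega$ and let $K\subset\Omega$ be compact. There are $\alpha,R_0,C>0$ with the following property. Let $x_*\in K$ and $C\eps\le R\le R_0$, let $v$ be $a$-harmonic in $B_R(x_*)$, and set $\cE^2\coloneqq R^{-d}\int_{B_R(x_*)}a|Dv|^2$. Then there is a field $\xi\colon B_{R/2}(x_*)\to\R^\ell$ with $|\xi|\le C\cE$ such that, for all $x,x'\in B_{R/2}(x_*)$ and all edges $(x,y)$,
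\begin{align*}
|\xi(x)-\xi(x')|&\le C\cE\big((|x-x'|+\eps)/R+\omega\big)^\alpha,\\
|Dv(x,y)-\xi(x)\cdot\zeta|&\le C\cE\,(\eps/R+\omega)^\alpha .
\end{align*}
\end{lemma}
\begin{proof}
We use Campanato's method for a nonlocal equation.

\textit{Step 1 (Freezing the kernel).}
We use the orthogonal projection onto $T_{x_*}\cM\cong\R^d$ as a chart and write $D_hv(x)\coloneqq(v(x+\eps h)-v(x))/\eps$. Let $k(x,h)$ be the product of $a$, $\eta$, the densities $\rho_N$, and the volume elements in \eqref{eq:Transfer} for the pair $(x,x+\eps h)$. Then $k$ is bounded, vanishes for $|h|\ge2$, and satisfies
\begin{gather*}
k(x,h)=k(x+\eps h,-h),\qquad\int k(x,h)\dd h\gtrsim1,\\
|k(x,h)-k(x',h')|\lesssim(|x-x'|+|h-h'|+\omega)^\gamma .
\end{gather*}
We have $\int k(x,h)D_hv(x)\dd h=0$ at every point of $B_{3R/4}(x_*)$.

Fix $x_0\in B_{R/2}(x_*)$. In this proof, $B_r$ is the Euclidean ball around $x_0$, and
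\begin{align*}
[F]_r^2\coloneqq r^{-d}\int_{B_r}\int_{|h|\le2}F^2\dd h\dd x,\qquad e(w,r)\coloneqq\min_{\xi\in\R^d}\,[D_hw-\xi\cdot h]_r .
\end{align*}
The even kernel $k_0(h)\coloneqq(k(x_0,h)+k(x_0,-h))/2$ satisfies $|k-k_0|\lesssim(|x-x_0|+\omega)^\gamma$. For some $c>0$ there is a ball $H$ of radius $c$ on which $k_0\ge c$, and also $k(x,\cdot)\ge c$ if $|x-x_0|\le c$. For $|h|\le c/2$, we average the identity $D_hw(x)=D_{h'}w(x)-D_{h'-h}w(x+\eps h)$ over $h'$ in the ball concentric with $H$ of radius $c/2$. Longer increments are split into boundedly many short ones. This gives for all sets $O$ and functions $w$
\begin{align}\label{eq:Coercive}
\int_O\int_{|h|\le2}|D_hw|^2\dd h\dd x\lesssim\int_{B_{C\eps}(O)}\int_H|D_hw|^2\dd h\dd x .
\end{align}
In particular, $[D_hv]_{c_1R}\lesssim\cE$ for a small constant $c_1>0$.

\textit{Step 2 (Frozen equation).}
Suppose that $\int k_0D_hw\dd h=0$ in $B_r$, where $r/\eps$ is large. We test with $\chi^2w$ for a cut-off function $\chi$ and use \eqref{eq:Coercive} and
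\begin{align*}
D_hw\,D_h(\chi^2w)=|D_h(\chi w)|^2-w(x)\,w(x+\eps h)\,|D_h\chi|^2 .
\end{align*}
This yields for $r'+C\eps\le r''\le r$ the Caccioppoli inequality
\begin{align}\label{eq:Cacc}
\int_{B_{r'}}\int_{|h|\le2}|D_hw|^2\dd h\dd x\lesssim(r''-r')^{-2}\int_{B_{r''}}w^2\dd x .
\end{align}
A standard mollifier $\phi$ of width $\eps$ satisfies the pointwise bound
\begin{align}\label{eq:Moll}
|\nabla\phi*w|^2+\eps^{-2}|w-\phi*w|^2\lesssim\int_{|h|\le2}|D_hw|^2\dd h .
\end{align}
Convolutions of $w$ solve the frozen equation in slightly smaller balls. Let $\bar w$ be the result of convolving $w$ with $\phi$ a total of $d+2$ times. Alternating \eqref{eq:Moll} and \eqref{eq:Cacc} bounds the quadratic mean of $\nabla^i\bar w$ over $B_{r/2}$ by $Cr^{1-i}[D_hw]_r$ for $1\le i\le d+2$. Sobolev's embedding gives $|\nabla^2\bar w|\lesssim r^{-1}[D_hw]_r$ in $B_{r/2}$. Applying \eqref{eq:Cacc} to $w-\bar w$ gives $[D_h(w-\bar w)]_{r/2}\lesssim(\eps/r)[D_hw]_r$. Since $k_0$ is even, we may subtract affine functions from $w$. We conclude that
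\begin{align}\label{eq:Decay}
e(w,sr)\lesssim\big(s+s^{-d/2}\eps/r\big)\,e(w,r)\qquad\text{for }\eps/r\le s\le1/8 .
\end{align}

\textit{Step 3 (Iteration).}
Let $r\le c_1R$. Let $w$ solve the frozen equation in $B_{r/2}$ and equal $v$ elsewhere. It exists by \eqref{eq:Coercive} and the Lax--Milgram lemma in $L^2(B_{r/2})$. Testing both equations with $f\coloneqq v-w$ gives
\begin{align*}
\iint k_0|D_hf|^2\dd h\dd x=\iint(k_0-k)\,D_hv\,D_hf\dd h\dd x .
\end{align*}
Hence $[D_hf]_r\lesssim(r+\omega)^\gamma[D_hv]_r$ by \eqref{eq:Coercive}. By \eqref{eq:Decay}, we can fix first a small $s$ and then a large $C_1\ge4/s$ such that
\begin{align*}
e(v,sr)\le\tfrac12e(v,r)+C(r+\omega)^\gamma[D_hv]_r\qquad\text{for }C_1\eps\le r\le c_1R .
\end{align*}
Set $r_j\coloneqq s^jc_1R$ and let $J$ be the first index with $r_J<C_1\eps$. Let $\xi_j$ attain $e_j\coloneqq e(v,r_j)$ and set $t_j\coloneqq(r_j+\omega)^\gamma$. For $j<J$ we have
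\begin{align*}
e_{j+1}\le\tfrac12e_j+Ct_j(e_j+|\xi_j|)\qquad\text{and}\qquad|\xi_{j+1}-\xi_j|\le C_2e_j .
\end{align*}
Thus $|\xi_j|+2C_2e_j$ grows at most by a factor $1+Ct_j$ in each step. As $\sum_{j<J}t_j\lesssim1$ by \eqref{eq:Omega}, it remains $\lesssim\cE$. The first recursion now gives $e_j\lesssim\cE((r_j/R)^\alpha+\omega^\gamma)$ for a small $\alpha\in(0,\gamma/2]$. We set $\xi(x_0)\coloneqq\xi_J$. Summing the second recursion and using \eqref{eq:Omega} again, we obtain
\begin{align}\label{eq:Campanato}
[D_hv-\xi(x_0)\cdot h]_r\lesssim\cE\,(r/R+\omega)^\alpha\qquad\text{for }\eps\le r\le c_1R .
\end{align}
Comparing \eqref{eq:Campanato} for two nearby centers $x,x'$ with $r\eqsim|x-x'|+\eps$ proves the first estimate of the lemma. For distant centers it follows from $|\xi|\lesssim\cE$.

\textit{Step 4 (Single edges).}
Let $f(x)\coloneqq v(x)-\xi(x_0)\cdot x-b$, where the constant $b$ is such that $f$ has mean zero on $B_{4\eps}$. By \eqref{eq:Campanato} and the nonlocal Poincar\'e inequality, the quadratic mean of $f$ over $B_{4\eps}$ is $\lesssim\eps\cE(\eps/R+\omega)^\alpha$. For $x\in B_{2\eps}$ the equation for $v$ reads
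\begin{align*}
f(x)\int k\dd h=\int k\,f(x+\eps h)\dd h+\eps\int(k-k_0)\,\xi(x_0)\cdot h\dd h .
\end{align*}
Therefore $|f|\lesssim\eps\cE(\eps/R+\omega)^\alpha$ at every point of $B_{2\eps}$. Regarding $\xi(x_0)\in T_{x_*}\cM$ as a vector in $\R^\ell$, we obtain the second estimate.
\end{proof}

\begin{lemma}[Compactness]\label{lem:Compact}
Let $a_N$ be admissible in a connected open set $\Omega$ and converge locally uniformly to a continuous function $a(x,\zeta)$. Let $v_N$ be $a_N$-harmonic in $\Omega$, with $\int_Ka_N|Dv_N|^2$ bounded for each compact $K\subset\Omega$. Along a subsequence, and after subtracting constants unless $v_N$ is bounded, we have $v_N\to U$ and $Dv_N\to\nabla U\cdot\zeta$ locally uniformly. The limit $U\in C^1(\Omega)$ is a weak solution of
\begin{align}\label{eq:Effective}
\Div(A\nabla U)=0\qquad\text{with}\qquad A(x)\coloneqq\rho(x)^2\int_{T_x\cM}a(x,\zeta)\,\zeta\otimes\zeta\,\eta(|\zeta|)\dd\zeta .
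\end{align}
Moreover, the weights $|a_NDv_N|^\theta$ are admissible in $\{\nabla U\ne0\}$.
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:Schauder} on balls of fixed radius. By the Arzel\`a--Ascoli argument, a subsequence of the fields $\xi$ converges uniformly to a continuous field. We sum $\eps Dv_N$ along chains of $\mathcal{O}(1/\eps)$ edges that follow smooth curves. This shows that $v_N$ converges up to constants and that $\nabla U$ is the tangential part of the limit field. Passing to the limit in $\int a_NDv_ND\varphi=0$ for $\varphi\in C_c^\infty(\Omega)$ gives \eqref{eq:Effective}.

By Lemma~\ref{lem:Schauder}, $Dv_N$ is locally bounded and satisfies the H\"older condition in the definition of admissibility. Both properties are preserved by products and powers. The lower bound follows from \eqref{eq:Vertex}, since $a(x,\cdot)$ is positive on an open subset of the unit ball of $T_x\cM$ and $\nabla U(x)\cdot\zeta$ vanishes only on a hyperplane.
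\end{proof}

We also need the following result on critical sets \cite[Thm.~1.1 and Rem.~1.2]{NV17}, combined with unique continuation. If $A$ is locally Lipschitz continuous and positive definite on a connected open set $\Omega$, and $U$ is a non-constant solution of $\Div(A\nabla U)=0$, then
\begin{align}\label{eq:Critical}
\mathcal{H}^{d-2}(\{\nabla U=0\}\cap K)<\infty\qquad\text{for all compact }K\subset\Omega .
\end{align}
Recall that closed sets of dimension at most $d-2$ do not disconnect $\cM$.

\subsection{The Laplace flux}
We call a vector field $X$ \emph{radial of order $s$} at $z$ if, in normal coordinates at $z$ and for some $b\ne0$ and $\alpha>0$,
\begin{align*}
r^{-s}X(r\,\cdot)\to b\,|x|^{s-1}x\qquad\text{in }C^{0,\alpha}_{\mathrm{loc}}(\R^d\setminus\{0\})\text{ as }r\searrow0 .
\end{align*}
By the classical expansion of Green's functions, $\nabla G$ is radial of order $1-d$ at each label. Hence $Z_1$ is compact, and $\mathcal{H}^{d-2}(Z_1)<\infty$ by \eqref{eq:Critical}.

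\begin{lemma}[Laplace flux]\label{lem:Laplace}
Suppose \eqref{eq:Scaling}. Then $c_z(\sigma^0)\to\bar c_z$ for all $z\in L$, and $\sigma^0\to\nabla G\cdot\zeta$ locally uniformly in $\cM\setminus L$. The weights $a^1$ are admissible in $\cM\setminus(Z_1\cup L)$. Moreover, $\|\sigma^0\|_q^q\lesssim1+\beta_N$, and for $p>d$
\begin{align}\label{eq:NoConc}
\int_{B_r(L)}|\sigma^0|^q\lesssim r^{\lambda/2}+\beta_N\qquad\text{for all }\eps\le r\le r_0 .
\end{align}
\end{lemma}
\begin{proof}
Write $\sigma^0=Dv$ with $v\coloneqq u^0/\cC_0$, and set $c_z\coloneqq c_z(\sigma^0)$ and $\mu(r)\coloneqq r^{1-d/2}|\log r|$. Let $P\varphi(z)$ be the average of $\varphi$ over the neighbors $y\ne z$ with weights $\nu(z,y)$. If $(\varphi)_\cM=0$, then \eqref{eq:Poincare} on dyadic balls yields
\begin{align}\label{eq:Means}
|(\varphi)_{B_r(z)}|\lesssim\mu(r)\|D\varphi\|_2\quad\text{for }\eps\le r\le r_0,\qquad|P\varphi(z)|\lesssim\mu(\eps)\|D\varphi\|_2 .
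\end{align}

\textit{Step 1 (Removing the spikes).}
By \eqref{eq:Vertex} there is a constant $c_\eta>0$ with
\begin{align*}
\cD_z\coloneqq\|D\one_z\|_2^2=\frac{c_\eta\rho(z)+o(1)}{N\eps^2},\qquad\text{and}\qquad\int D\one_z\,D\varphi=\cD_z\big(\varphi(z)-P\varphi(z)\big).
\end{align*}
By \eqref{eq:Currents}, the function $\hat v\coloneqq v-\sum_z(c_z/\cD_z)\one_z$ satisfies $\int D\hat v\,D\varphi=\sum_zc_zP\varphi(z)$ for all $\varphi$. Since $|c_z|\le1$, \eqref{eq:Means} gives $\|D\hat v\|_2\lesssim\mu(\eps)$. Distinct labels are not adjacent, so $c_z/\cD_z=v(z)-P\hat v(z)$. If $g(z)=g(z')$, it follows that
\begin{align*}
|c_z/\cD_z-c_{z'}/\cD_{z'}|=|P\hat v(z)-P\hat v(z')|\lesssim\mu(\eps)^2=o(N\eps^2).
\end{align*}
Thus $c_z/\rho(z)-c_{z'}/\rho(z')\to0$. The currents of each class sum to $\pm1$, so $c_z\to\bar c_z$.

\textit{Step 2 (Exterior estimate).}
Let $C\eps\le r\le r_0$. Let $F\in\R^E$ satisfy $\|F\|_2=1$ and vanish on the edges starting in $B_{2r}(L)$. Let $D\varphi$, with $(\varphi)_\cM=0$, be the orthogonal projection of $F$ onto the gradients. Then $\varphi$ is harmonic in $B_r(L)$, including at the labels. The weight $a=1$ is admissible in $\cM$, so Lemma~\ref{lem:Schauder} gives $|D\varphi|\lesssim r^{-d/2}$ in $B_{r/2}(L)$. With \eqref{eq:Means} we obtain $|\varphi(z)|\lesssim\mu(r)$ for $z\in L$. Since $\int F\sigma^0=\sum_zc_z\varphi(z)$, this proves
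\begin{align}\label{eq:Exterior}
\int_{\cM\setminus B_{2r}(L)}|\sigma^0|^2\lesssim\mu(r)^2 .
\end{align}

\textit{Step 3 (Integrability).}
By \eqref{eq:Exterior} and H\"older's inequality, a dyadic annulus of radius $r$ around a label contributes $\lesssim r^{d(1-q/2)}\mu(r)^q=r^\lambda|\log r|^q$ to $\int|\sigma^0|^q$. By Step~1, the same bound with $r=\eps$ holds for $D\hat v$ on the remaining balls of radius $\mathcal{O}(\eps)$. The spikes contribute
\begin{align*}
|c_z/\cD_z|^q\,\|D\one_z\|_q^q\lesssim(N\eps^2)^q\eps^{-q}N^{-1}=\beta_N .
\end{align*}
For $p>d$, summation gives \eqref{eq:NoConc} and $\|\sigma^0\|_q^q\lesssim1+\beta_N$. For $p\le d$ it gives $\|\sigma^0\|_q^q\lesssim\eps^\lambda|\log\eps|^{q+1}+\beta_N\lesssim\beta_N$, where we use \eqref{eq:Scaling} and $q>1$.

\textit{Step 4 (Limit).}
By \eqref{eq:Exterior} and Lemma~\ref{lem:Compact}, every subsequence of $\sigma^0$ has a further subsequence that converges locally uniformly in $\cM\setminus L$ to some $\nabla U\cdot\zeta$. As $\sigma^0$ does not depend on $p$, we may use \eqref{eq:NoConc} with $q=1$ and $\beta_N=\eps$. It shows that $U\in W^{1,1}(\cM)$ and allows us to pass to the limit in \eqref{eq:Currents} for smooth test functions. Hence $U$ solves \eqref{eq:Green}, and the whole sequence converges. The admissibility of $a^1$ follows as in Lemma~\ref{lem:Compact}.
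\end{proof}

\subsection{Passage to the limit}
Our last auxiliary result shows that the singularity of the weights at the labels reproduces itself.

\begin{lemma}[Isolated singularities]\label{lem:Singular}
Let $\lambda,b_0>0$, $\vartheta\ge0$, and $\hat x\coloneqq x/|x|$. Let $A$ be a symmetric matrix field on a punctured ball in $\R^d$ such that, as $r\searrow0$,
\begin{align}\label{eq:BlowUp}
r^{d-2+\lambda}A(r\,\cdot)\to A_0\coloneqq b_0|x|^{2-d-\lambda}(I+\vartheta\,\hat x\otimes\hat x)\qquad\text{in }C^{0,\alpha}_{\mathrm{loc}}(\R^d\setminus\{0\}).
\end{align}
Let $w>0$ solve $\Div(A\nabla w)=0$ there with $\liminf_{x\to0}w(x)=0$. Then the flux $\Phi\coloneqq\int_{\partial B_r}A\nabla w\cdot\hat x\dd S$ is positive, $w(x)=(b+o(1))|x|^\lambda$ for some $b>0$, and $\nabla w$ is radial of order $\lambda-1$.
\end{lemma}
\begin{proof}
The flux $\Phi$ does not depend on $r$. Harnack's inequality on annuli gives $M(r)\coloneqq\max_{\partial B_r}w\lesssim\min_{\partial B_r}w$ for small $r$. The maximum principle then shows that $w(x)\to0$ as $x\to0$ and that $w\le M(r)$ in $B_r$. For small $0<s<t$, testing with $((w\wedge t)-s)_+$ on a fixed small ball gives $\int_{\{s<w<t\}}A\nabla w\cdot\nabla w\dd x=(t-s)\Phi$. We let $s\searrow0$ and $t=M(r)$. The Cauchy--Schwarz inequality along rays then yields
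\begin{align*}
M(r)^2\lesssim r^\lambda\int_{|\hat x|=1}\int_0^r|\partial_sw(s\hat x)|^2s^{1-\lambda}\dd s\dd S\lesssim r^\lambda\int_{B_r}A\nabla w\cdot\nabla w\dd x\le r^\lambda M(r)\,\Phi .
\end{align*}
Thus $\Phi>0$ and $M(r)\lesssim\Phi\,r^\lambda$.

By the classical Schauder estimates, the functions $r^{-\lambda}w(r\,\cdot)$ are precompact in $C^{1,\alpha/2}_{\mathrm{loc}}(\R^d\setminus\{0\})$. Each limit $W$ solves $\Div(A_0\nabla W)=0$, has flux $\Phi$, and satisfies $0\le W\le C|x|^\lambda$. Its component along a spherical harmonic of degree $j$ is a combination of the two powers $|x|^\mu$ with $(1+\vartheta)\mu(\mu-\lambda)=j(j+d-2)$. The bound at zero and at infinity admits only $\mu=\lambda$, and hence only $j=0$. So $W=b|x|^\lambda$, and $b>0$ is determined by $\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Limit}]
Lemmas~\ref{lem:Flux} and~\ref{lem:Laplace} give $\|\sigma^n\|_q\lesssim1$ and $\cC_{n+1}\gtrsim1$. Comparison with a fixed smooth function in $V_g$ gives $\cC_{n+1}\lesssim\int|\sigma^n|^\theta\lesssim1$. Together with \eqref{eq:Propagation} and \eqref{eq:NoConc} we have, for all $n\in\mathbb{N}_0$,
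\begin{align}\label{eq:Equi}
\cC_{n+1}\eqsim1\qquad\text{and}\qquad\lim_{r\searrow0}\,\limsup_{N\to\infty}\int_{B_r(L)}|\sigma^n|^q=0 .
\end{align}
Set $U^0\coloneqq G$. We show by induction on $n\ge1$ that the following holds along a subsequence, with a set $Z_n$ as in the theorem and $\Omega_n\coloneqq\cM\setminus(Z_n\cup L)$.
\begin{itemize}
\item[(a)] The functions $U^0,\dots,U^{n-1}$ are locally $C^{2,\alpha}$ for some $\alpha>0$ and have no critical points in $\Omega_n$. At each label, $\nabla U^j$ is radial of order $\lambda-1$ for $1\le j<n$.
\item[(b)] The weights $a^n$ are admissible in $\Omega_n$ and converge there locally uniformly to a positive multiple of $\prod_{j<n}|\nabla U^j\cdot\zeta|^{\theta^{n-j}}$.
\item[(c)] The currents $c_z(\sigma^{n-1})$ have non-zero limits.
\end{itemize}
For $n=1$ this is Lemma~\ref{lem:Laplace}. Assume (a)--(c) for some $n\ge1$.

\textit{Step 1 (Limit equation).}
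By \eqref{eq:Equi} and Lemma~\ref{lem:Compact}, along a further subsequence $\cC_n$ has a positive limit and $u^n\to U^n$ locally uniformly in $\Omega_n$. The limit takes values in $[0,1]$ and solves \eqref{eq:Effective}. In an orthonormal frame, the coefficient $A$ is a positive multiple of $\rho^2F(\nabla U^0,\dots,\nabla U^{n-1})$, where
\begin{align*}
F(\xi_0,\dots,\xi_{n-1})\coloneqq\int_{\R^d}\prod_{j<n}|\xi_j\cdot\zeta|^{\theta^{n-j}}\,\zeta\otimes\zeta\,\eta(|\zeta|)\dd\zeta .
\end{align*}
For $t\in(0,1]$, the map $\xi\mapsto|\xi\cdot\zeta|^t$ on $\R^d\setminus\{0\}$ is H\"older continuous with values in $L^\infty(\{|\zeta|<1\})$, and it has a locally H\"older continuous derivative with values in $L^1(\{|\zeta|<1\})$. Hence $F$ is positive definite and has locally H\"older continuous derivatives where all $\xi_j\ne0$. After decreasing $\alpha$, we conclude that $A\in C^{1,\alpha}_{\mathrm{loc}}(\Omega_n)$ and $U^n\in C^{2,\alpha}_{\mathrm{loc}}(\Omega_n)$.

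For a unit vector $e$ and $\vartheta\ge0$, rotational symmetry and a comparison with Gaussian moments give
\begin{align}\label{eq:Moment}
\int_{\R^d}|e\cdot\zeta|^\vartheta\,\zeta\otimes\zeta\,\eta(|\zeta|)\dd\zeta=c_\vartheta\,(I+\vartheta\,e\otimes e)\qquad\text{with }c_\vartheta>0 .
\end{align}
Since $\lambda-1=(1-d)(1-\theta)$, the orders of the factors of $A$ at a label add up to
\begin{align*}
(1-d)\theta^n+(\lambda-1)(\theta+\dots+\theta^{n-1})=(1-d)\theta=2-d-\lambda .
\end{align*}
In normal coordinates at each label, the equation for $U^n$ therefore has a coefficient that satisfies \eqref{eq:BlowUp} with $\vartheta=\theta+\dots+\theta^n$.

\textit{Step 2 (The labels are attained).}
Let $z\in L$ and $w\coloneqq|U^n-g(z)|$. Suppose that $w\ge2t>0$ in a punctured neighborhood of $z$. For small $r$ and large $N$, we then have $|u^n-g(z)|\ge t$ on $B_{2r}(z)\setminus B_{r/2}(z)$. The function $\varphi\coloneqq(t-|u^n-g(z)|)_+\one_{B_r(z)}$ thus satisfies $|D\varphi|\le|Du^n|$ and $\varphi(z)=t$. By \eqref{eq:Currents} and \eqref{eq:CS},
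\begin{align*}
t^2\,c_z(\sigma^{n-1})^2=\Big(\int\sigma^{n-1}D\varphi\Big)^2\le\cC_n\int_{B_r(z)}|\sigma^{n-1}|^q .
\end{align*}
Letting $N\to\infty$ and then $r\searrow0$ contradicts (c) and \eqref{eq:Equi}. Hence $\liminf_{x\to z}w(x)=0$.

Since $g$ takes both values, $U^n$ is not constant. The strong maximum principle on the connected set $\Omega_n$ gives $0<U^n<1$. Lemma~\ref{lem:Singular} now yields \eqref{eq:Profile} and shows that $\nabla U^n$ is radial of order $\lambda-1$. By the discrete maximum principle, $|u^n-g(z)|$ is bounded on $B_r(z)$ by its maximum on $B_{2r}(z)\setminus B_r(z)$, which is $\mathcal{O}(r^\lambda)+o(1)$. So $u^n\to U^n$ locally uniformly in $\cM\setminus Z_n$.

\textit{Step 3 (Closing the induction).}
Let $Z_{n+1}$ be the union of $Z_n$ and the critical set of $U^n$ in $\Omega_n$. By Step~2 it is a compact subset of $\cM\setminus L$, and by \eqref{eq:Critical} its dimension is at most $d-2$. This gives (a) for $n+1$, and Lemma~\ref{lem:Compact} gives (b). Let $\chi$ be a smooth cut-off function with small support that equals one near $z$. Then $\cC_n\,c_z(\sigma^n)=\int a^nDu^nD\chi$ converges to $\int_\cM A\nabla U^n\cdot\nabla\chi\dd x=\pm\Phi\ne0$, which gives (c). A diagonal argument proves the second statement of the theorem.

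\textit{Step 4 (Uniqueness for $n=1$).}
By \eqref{eq:Moment}, the equation for $U^1$ is \eqref{eq:LimitPDE}. Let $w$ be the difference of two solutions as in the theorem, and let $f\coloneqq(w-t)_+$ with $t>0$. The function $f$ is bounded and vanishes near $L$, and $A$ is bounded away from $L$. Since $\mathcal{H}^{d-2}(Z_1)<\infty$, the compact set $Z_1$ has zero capacity. So there are Lipschitz functions $0\le\chi_j\le1$ that vanish near $Z_1$, tend to one almost everywhere, and satisfy $\nabla\chi_j\to0$ in $L^2(\cM)$. Testing with $\chi_j^2f$ gives
\begin{align*}
\int_\cM\chi_j^2\,A\nabla f\cdot\nabla f\dd x\le4\int_\cM f^2A\nabla\chi_j\cdot\nabla\chi_j\dd x\to0 .
\end{align*}
Hence $f$ is constant on $\Omega_1$ and thus zero. As $t$ is arbitrary, $w\le0$, and by symmetry $w=0$. Uniqueness implies the convergence of the whole sequence $u^1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Sharp}]
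Let $n\ge1$ and denote the left-hand side of \eqref{eq:Spike} by $j_n\le1$. H\"older's inequality and \eqref{eq:Star} give $\int_{S_z}a^n\le\nu(S_z)^{1-\theta}\eps^\theta\lesssim\eps^2/\beta_N$. With the indicator $\chi\in V_g$ of $\{g=1\}$, Lemmas~\ref{lem:Flux} and~\ref{lem:Laplace} yield
\begin{align*}
\frac1{1+\beta_N}\lesssim\cC_n=\int a^nDu^nD\chi\le\frac{j_n}{\eps^2}\sum_{z\in L}\int_{S_z}a^n\lesssim\frac{j_n}{\beta_N}.
\end{align*}
This proves \eqref{eq:Spike}. If $\beta_N\to\infty$, it also shows $\cC_1\to0$. By Lemmas~\ref{lem:Schauder} and~\ref{lem:Laplace}, we then have $Du^1\to0$ locally uniformly in the connected set $\cM\setminus(Z_1\cup L)$.
\end{proof}

\section{Regularization}\label{sec:Reg}
We now turn to the number of steps needed to approximate the minimizers $u$ and $\sigma$ for $p<\infty$.

\begin{remark}[Fixed relaxation intervals]\label{rem:Contrast}
The linear convergence result in \cite{Sto26} applies to regularized integrands with $c_\phi\le\phi'(t)/t\le C_\phi$ and gives a contraction factor $1-\kappa$ with $\kappa\eqsim c_\phi/C_\phi$. Comparison with the indicator of $\{g=1\}$ shows that the regularized minimizer $v$ satisfies $\|Dv\|_2^2\lesssim(C_\phi/c_\phi)/(N\eps^2)$. By \eqref{eq:Poincare}, it can stay away from the constants only if $\kappa\lesssim1/(N\eps^2)$, and this bound tends to zero.
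\end{remark}

We therefore drop the upper cut-off and let the lower one follow the Laplace flux. Let $s(x)$ be the $\nu$-weighted mean of $|\sigma^0|$ over the edges starting at $x$, and let $\bar s$ be its mean over all edges. For $\delta\in(0,1]$ we replace \eqref{eq:Update} by
\begin{align}\label{eq:RegUpdate}
a^{n+1}\coloneqq(|\sigma^n|\vee\delta m)^\theta\qquad\text{with}\qquad m(x,y)\coloneqq|\sigma^0(x,y)|+s(x)+s(y)+\bar s .
\end{align}
This needs no additional solve and no knowledge of $d$.

\begin{theorem}[Convergence independent of $N$]\label{thm:Count}
Suppose \eqref{eq:Scaling}, $p<\infty$, and $N\eps^p\to0$. There are constants $c,C>0$, depending only on $\cM,\rho,\eta,L,g,p$, such that almost surely the following holds. For every $\delta\in(0,1]$ there is an $N_0$ such that, for all $N\ge N_0$, the iterates of \eqref{eq:Solve} and \eqref{eq:RegUpdate} satisfy
\begin{align}\label{eq:DualRate}
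\frac{J^*(\sigma^n)-J^*(\sigma)}{J^*(\sigma)}&\le C(1-c\,\delta^\theta)^n+C\delta^q&&\text{for all }n\in\mathbb{N}_0,\\
\|D(u^{n+1}-u)\|_2&\le C\delta^{1/(p-1)}&&\text{for all }n\ge C\delta^{-\theta}\log(2/\delta).\label{eq:PrimalRate}
\end{align}
\end{theorem}
Since $\theta/q=(p-2)/p$, the choice $\delta^q\eqsim\mathrm{tol}$ gives the iteration count stated in the introduction. The proof compares the iterates with an almost optimal flow that is essentially dominated by $m$.

\begin{lemma}[Comparison flow]\label{lem:Comparison}
Under the assumptions of Theorem~\ref{thm:Count}, $J^*(\sigma)$ has a positive deterministic limit. Moreover, there are a constant $\Lambda\ge1$ and flows $\tau=\tau_N\in\Sigma$ with
\begin{align*}
J^*(\tau)-J^*(\sigma)\to0\qquad\text{and}\qquad\int_{\{|\tau|>\Lambda m\}}m^{-\theta}\tau^2\to0 .
\end{align*}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:Laplace} and Jensen's inequality give
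\begin{align}\label{eq:m}
m\ge\bar s\eqsim1,\qquad\int m^q\lesssim1,\qquad\limsup_{N\to\infty}\int_{B_r(L)}m^q\lesssim r^{\lambda/2}.
\end{align}
By \eqref{eq:Vertex}, $s$ converges locally uniformly in $\cM\setminus L$ to a positive multiple of $|\nabla G|$. On each compact subset of $\cM\setminus L$ we thus have for large $N$, with constants independent of the subset,
\begin{align}\label{eq:mPointwise}
m(x,y)\eqsim\dist(x,L)^{1-d}.
\end{align}
We write $\|F\|_m^2\coloneqq\int m^\theta F^2$.

\textit{Step 1 (Continuum flow).}
Let $U$ minimize $\int|\nabla U\cdot\zeta|^p\dd\nu_\infty$, a multiple of $\int_\cM\rho^2|\nabla U|^p\dd x$, among all functions in $W^{1,p}(\cM)$ with $U=g$ on $L$. Set
\begin{align*}
\sigma_\infty(x,\zeta)\coloneqq|\nabla U\cdot\zeta|^{p-2}\,\nabla U\cdot\zeta\,\big/\,\|\nabla U\cdot\zeta\|_{L^p(\nu_\infty)}^p .
\end{align*}
There are numbers $k_z$ with $\sum_zk_zg(z)=1$ and
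\begin{align}\label{eq:EL}
\int\sigma_\infty\,\nabla\varphi\cdot\zeta\dd\nu_\infty=\sum_{z\in L}k_z\varphi(z)\qquad\text{for all }\varphi\in W^{1,p}(\cM).
\end{align}
We have $0\le U\le1$. Testing with $U\wedge t$ and $(1-U)\wedge t$ shows that the integral of $|\nabla U|^p$ over $\{|U-g(z)|\le t\}$ is $\lesssim t$. By Morrey's inequality, $M\coloneqq\sup_{B_r(z)}|U-g(z)|$ satisfies $M^p\lesssim r^{p-d}M$, that is, $M\lesssim r^\lambda$. By the interior $C^{1,\alpha}$ estimate for $p$-Laplace equations with smooth coefficients \cite{Tol84} and scaling, $\nabla U$ is continuous in $\cM\setminus L$ with $|\nabla U|\lesssim\dist(\cdot,L)^{\lambda-1}$. Hence $|\sigma_\infty|\lesssim\dist(\cdot,L)^{1-d}$ for $|\zeta|\le1$. By approximation, \eqref{eq:EL} extends to all $\varphi\in H^1(\cM)$ that are constant near each label.

\textit{Step 2 (Sampling).}
Let $\tau'(x,y)$ be $\sigma_\infty(x,\zeta)$ truncated to $[-\Lambda'm,\Lambda'm]$, with $\tau'=0$ for $x\in L$. By \eqref{eq:mPointwise}, we can fix $\Lambda'\ge1$ such that the truncation is eventually inactive on each compact subset of $\cM\setminus L$. For smooth $\varphi$ with $\varphi=g$ on $L$, \eqref{eq:m} then gives
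\begin{align}\label{eq:Sampled}
\int\tau'D\varphi\to1\qquad\text{and}\qquad\|\tau'\|_q\to\|\sigma_\infty\|_{L^q(\nu_\infty)}=\|\nabla U\cdot\zeta\|_{L^p(\nu_\infty)}^{-1}.
\end{align}
Since $1\le\|\sigma\|_q\|D\varphi\|_p$ and such functions $\varphi$ approximate $U$ in $W^{1,p}(\cM)$, we also have
\begin{align}\label{eq:Liminf}
\liminf_{N\to\infty}\|\sigma\|_q\ge\lim_{N\to\infty}\|\tau'\|_q .
\end{align}

\textit{Step 3 (Divergence defect).}
We claim that $\int\tau'D\varphi_N\to0$ for all $\varphi_N\in V_0$ with $\|D\varphi_N\|_m\le1$. Fix a small $r$. Let $t_z$ be the mean of $\varphi_N$ over $B_{3r}(z)\setminus B_{r/2}(z)$. Let $\chi_z$ be a standard cut-off function that equals one on $B_r(z)$ and zero outside $B_{2r}(z)$, and set $\psi_z\coloneqq\chi_z(\varphi_N-t_z)$. For large $N$, \eqref{eq:Poincare} and \eqref{eq:mPointwise} give $\|D\psi_z\|_m\lesssim1$ with a constant independent of $r$. By \eqref{eq:m},
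\begin{align*}
\int m\,|D\psi_z|\le\Big(\int_{B_{3r}(z)}m^q\Big)^{1/2}\|D\psi_z\|_m\lesssim r^{\lambda/4}.
\end{align*}
This bounds both $\int\tau'D\psi_z$ and $\int\sigma^0D\psi_z=-c_z(\sigma^0)\,t_z$. In particular, $|t_z|\lesssim r^{\lambda/4}$.

The remainder $\tilde\varphi_N\coloneqq\varphi_N-\sum_z\psi_z$ equals $t_z$ on $B_r(z)$ and satisfies $\|D\tilde\varphi_N\|_2\lesssim1$. By \eqref{eq:Poincare}, any subsequence has a further one with a weak limit $\tilde\varphi$ in $L^2(\cM)$. In charts, the difference quotients $D_h\tilde\varphi_N$ are bounded in $L^2$ by \eqref{eq:Coercive} and converge to $h\cdot\nabla\tilde\varphi$ as distributions. So $\tilde\varphi\in H^1(\cM)$, and they converge weakly in $L^2$. The other factors in \eqref{eq:Transfer} converge uniformly outside $B_{r/2}(L)$. By \eqref{eq:EL},
\begin{align*}
\int\tau'D\tilde\varphi_N\to\int\sigma_\infty\,\nabla\tilde\varphi\cdot\zeta\dd\nu_\infty=\sum_{z\in L}k_z\tilde\varphi(z)=\mathcal{O}(r^{\lambda/4}).
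\end{align*}
As $r$ is arbitrary, the claim follows.

\textit{Step 4 (Correction).}
Let $f\in V_0$ solve $\int m^\theta Df\,D\varphi=\int\tau'D\varphi$ for all $\varphi\in V_0$, and set $\tau''\coloneqq-m^\theta Df$. Step~3 gives $\int m^{-\theta}|\tau''|^2=\|Df\|_m^2\to0$, and so $\|\tau''\|_q\to0$ by H\"older's inequality and \eqref{eq:m}. The value of $\int(\tau'+\tau'')Dv$ is the same for all $v\in V_g$ and tends to one by \eqref{eq:Sampled}. Dividing $\tau'+\tau''$ by this value defines $\tau\in\Sigma$. By \eqref{eq:Liminf} and the minimality of $\sigma$, the energies $J^*(\tau)$ and $J^*(\sigma)$ have the same positive limit. Finally, for large $N$ we have $|\tau|\le4|\tau''|$ wherever $|\tau|>4\Lambda'm$. This proves the lemma with $\Lambda\coloneqq4\Lambda'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Count}]
\textit{Step 1 (Dual energy).}
We use the quadratic majorization from \cite{DFTW20,Sto26}. On each edge let $\psi(t)\coloneqq\int_0^{|t|}r\,(r\vee\delta m)^{-\theta}\dd r$, and set $J^*_\delta(\cdot)\coloneqq\int\psi(\cdot)$. By \eqref{eq:m} we have $0\le J^*-J_\delta^*\lesssim\delta^q$. Write $a\coloneqq a^{n+1}$, so that $\psi'(\sigma^n)=\sigma^n/a$. Since $t\mapsto\psi(\sqrt t)$ is concave and $\int(\sigma^n-\sigma^{n+1})Du^{n+1}=0$,
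\begin{align}\label{eq:Descent}
J^*_\delta(\sigma^{n+1})-J^*_\delta(\sigma^n)\le\int\frac{|\sigma^{n+1}|^2-|\sigma^n|^2}{2a}=-\int\frac{|\sigma^{n+1}-\sigma^n|^2}{2a}.
\end{align}
Let $\tau$ and $\Lambda$ be as in Lemma~\ref{lem:Comparison} and set $\kappa\coloneqq(q-1)(\delta/\Lambda)^\theta$. The flow $\sigma^{n+1}$ minimizes $\int|\cdot|^2/a$ over $\Sigma$. Replacing it by $\sigma^n+\kappa(\tau-\sigma^n)$ in the middle term gives
\begin{align}\label{eq:Step}
J^*_\delta(\sigma^{n+1})-J^*_\delta(\sigma^n)\le\kappa\int\psi'(\sigma^n)(\tau-\sigma^n)+\frac{\kappa^2}2\int\frac{|\tau-\sigma^n|^2}{a}.
\end{align}
As $\psi''(t)\ge(q-1)(|t|\vee\delta m)^{-\theta}$, Taylor's formula yields on each edge
\begin{align*}
\psi'(\sigma^n)(\tau-\sigma^n)\le\psi(\tau)-\psi(\sigma^n)-\frac{q-1}2\,\frac{|\tau-\sigma^n|^2}{(|\tau|\vee|\sigma^n|\vee\delta m)^\theta}.
\end{align*}
Where $|\tau|\le\Lambda m\vee|\sigma^n|$, the last denominator is at most $(\Lambda/\delta)^\theta a$. There the negative term absorbs the quadratic term in \eqref{eq:Step}. On the remaining edges we have $|\tau-\sigma^n|^2/a\le4\tau^2(\delta m)^{-\theta}$ and $|\tau|>\Lambda m$. Hence
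\begin{align*}
J^*_\delta(\sigma^{n+1})-J^*_\delta(\tau)\le(1-\kappa)\big(J^*_\delta(\sigma^n)-J^*_\delta(\tau)\big)+2\kappa^2\delta^{-\theta}\int_{\{|\tau|>\Lambda m\}}m^{-\theta}\tau^2 .
\end{align*}
We iterate this bound and use $J^*(\sigma^0)\lesssim1$ and Lemma~\ref{lem:Comparison}. This gives
\begin{align*}
J^*(\sigma^n)-J^*(\sigma)\lesssim(1-\kappa)^n+\delta^q+o(1),
\end{align*}
where the last term does not depend on $n$ and is at most $\delta^q$ for $N\ge N_0$. Since $J^*(\sigma)\eqsim1$, this proves \eqref{eq:DualRate}.

\textit{Step 2 (Primal variable).}
For $n$ as in \eqref{eq:PrimalRate}, Step~1 gives $J^*(\sigma^n)-J^*(\sigma)\lesssim\delta^q$. Set $\cC\coloneqq\|Du\|_p^q\eqsim1$, $v\coloneqq u/\cC$, and $v^{n+1}\coloneqq u^{n+1}/\cC_{n+1}$. Then $Dv=|\sigma|^{q-2}\sigma$ and $Dv^{n+1}=\sigma^{n+1}/a$. With $X\coloneqq|\sigma^n|^{q-2}\sigma^n$ we have
\begin{align*}
\|Dv^{n+1}-\sigma^n/a\|_m^2&\lesssim\delta^{q-\theta}=\delta^{2(q-1)},\\
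|\sigma^n/a-X|&\le(\delta m)^{q-1},\\
\|X-Dv\|_p^p&\lesssim J^*(\sigma^n)-J^*(\sigma)\lesssim\delta^{p(q-1)}.
\end{align*}
The first bound follows from \eqref{eq:Descent} and $a\ge(\delta m)^\theta$, and the second from the definition of $a$. For the third, note that $\int(\sigma^n-\sigma)Dv=0$. So $J^*(\sigma^n)-J^*(\sigma)$ equals the integrated Bregman distance of $|\cdot|^p/p$ between $Dv$ and $X$, which controls $\|X-Dv\|_p^p$ for $p\ge2$.

H\"older's inequality and \eqref{eq:m} give $\|F\|_2\lesssim\|F\|_m\lesssim\|F\|_p$. We conclude that $\|D(v^{n+1}-v)\|_m\lesssim\delta^{q-1}$, and therefore
\begin{align*}
|\cC_{n+1}^{-1}-\cC^{-1}|=\Big|\int\sigma^0D(v^{n+1}-v)\Big|\lesssim\delta^{q-1}.
\end{align*}
Finally, $\cC_{n+1}\lesssim\int a\lesssim1$ and $u^{n+1}-u=\cC_{n+1}\big(v^{n+1}-v+(\cC^{-1}-\cC_{n+1}^{-1})u\big)$. This proves \eqref{eq:PrimalRate}.
\end{proof}

\section{Application to classification}\label{sec:App}
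In the one-vs-rest approach, one solves a problem with labels in $\{0,1\}$ for each class and assigns every point to the class with the largest score. For $p=\infty$, the first iterate is obtained as follows: solve the Laplace problem, multiply each edge weight by $|u^0(x)-u^0(y)|$, and solve again. This method has no parameter.

\begin{corollary}[Two solves per class]
Suppose \eqref{eq:Scaling}, and let either $p=\infty$ or $N\eps^p\to0$. Consider finitely many labels from at least two classes, and use the first iterates as scores. Almost surely, all scores converge locally uniformly outside a compact set of dimension at most $d-2$. Moreover, there is a radius $r>0$, independent of $N$, such that for large $N$ every point within distance $r$ of a label is assigned to the class of that label.
\end{corollary}
\begin{proof}
We apply Theorem~\ref{thm:Limit} to each class. At a label, the limiting score of its own class is one and all other limiting scores are zero. Near the label, the limits are continuous and the convergence is uniform.
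\end{proof}

The density $\rho$ enters the limit equation \eqref{eq:LimitPDE} also for $p=\infty$, whereas the limit of standard Lipschitz learning does not depend on it \cite{ECRWJ16,Cal19}.

\begin{remark}[Limitations]
For $n\ge2$ we do not prove that the limits $U^n$ are independent of the subsequence. Theorem~\ref{thm:Count} concerns the regularized update \eqref{eq:RegUpdate}, and $N_0$ depends on the tolerance. We leave open whether the unregularized iterates approach the minimizer uniformly in $N$. The continuum limit also does not cover nearest-neighbor graphs with a fixed number of neighbors, as used in the experiments of \cite{Sto26}.
\end{remark}

\begin{thebibliography}{BCMHY24}
\small
\bibitem[AKPS24]{AKPS24} D.~Adil, R.~Kyng, R.~Peng, and S.~Sachdeva. Fast algorithms for $\ell_p$-regression. \emph{J. ACM} 71 (2024), Art.~34.
\bibitem[AV23]{AV23} S.~Armstrong and R.~Venkatraman. Quantitative homogenization and large-scale regularity of Poisson point clouds. arXiv:2309.12900 (2023).
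\bibitem[BDS23]{BDS23} A.~Kh.~Balci, L.~Diening, and J.~Storn. Relaxed Ka\v{c}anov scheme for the $p$-Laplacian with large exponent. \emph{SIAM J. Numer. Anal.} 61 (2023).
\bibitem[BG89]{BG89} L.~Boccardo and T.~Gallou\"et. Non-linear elliptic and parabolic equations involving measure data. \emph{J. Funct. Anal.} 87 (1989).
\bibitem[BCMHY24]{BCMHY24} L.~Bungert, J.~Calder, M.~Mihailescu, K.~Houssou, and A.~Yuan. Convergence rates for Poisson learning to a Poisson equation with measure data. arXiv:2407.06783 (2024).
\bibitem[Cal19]{Cal19} J.~Calder. Consistency of Lipschitz learning with infinite unlabeled data and finite labeled data. \emph{SIAM J. Math. Data Sci.} 1 (2019).
\bibitem[CCTS20]{CCTS20} J.~Calder, B.~Cook, M.~Thorpe, and D.~Slep\v{c}ev. Poisson learning: graph based semi-supervised learning at very low label rates. \emph{ICML} (2020).
\bibitem[CGL22]{CGL22} J.~Calder, N.~Garc\'ia Trillos, and M.~Lewicka. Lipschitz regularity of graph Laplacians on random data clouds. \emph{SIAM J. Math. Anal.} 54 (2022).
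\bibitem[CS20]{CS20} J.~Calder and D.~Slep\v{c}ev. Properly-weighted graph Laplacian for semi-supervised learning. \emph{Appl. Math. Optim.} 82 (2020).
\bibitem[DFTW20]{DFTW20} L.~Diening, M.~Fornasier, R.~Tomasi, and M.~Wank. A relaxed Ka\v{c}anov iteration for the $p$-Poisson problem. \emph{Numer. Math.} 145 (2020).
\bibitem[ECRWJ16]{ECRWJ16} A.~El Alaoui, X.~Cheng, A.~Ramdas, M.~J.~Wainwright, and M.~I.~Jordan. Asymptotic behavior of $\ell_p$-based Laplacian regularization in semi-supervised learning. \emph{COLT} (2016).
\bibitem[ENV25]{ENV25} A.~Ene, T.~D.~Nguyen, and A.~Vladu. Improved $\ell_p$ regression via iteratively reweighted least squares. arXiv:2510.01729 (2025).
\bibitem[FCL22]{FCL22} M.~Flores, J.~Calder, and G.~Lerman. Analysis and algorithms for $\ell_p$-based semi-supervised learning on graphs. \emph{Appl. Comput. Harmon. Anal.} 60 (2022).
\bibitem[GS16]{GS16} N.~Garc\'ia Trillos and D.~Slep\v{c}ev. Continuum limit of total variation on point clouds. \emph{Arch. Ration. Mech. Anal.} 220 (2016).
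\bibitem[Law61]{Law61} C.~L.~Lawson. \emph{Contributions to the theory of linear least maximum approximation}. PhD thesis, UCLA (1961).
\bibitem[Liv26]{Liv26} O.~E.~Livne. A near-linear-time solver for graph $p$-Laplacian semi-supervised learning via continuation in $p$. arXiv:2607.03503 (2026).
\bibitem[MC23]{MC23} K.~Miller and J.~Calder. Poisson reweighted Laplacian uncertainty sampling for graph-based active learning. \emph{SIAM J. Math. Data Sci.} 5 (2023).
\bibitem[NV17]{NV17} A.~Naber and D.~Valtorta. Volume estimates on the critical sets of solutions to elliptic PDEs. \emph{Comm. Pure Appl. Math.} 70 (2017). arXiv:1403.4176.
\bibitem[NSZ09]{NSZ09} B.~Nadler, N.~Srebro, and X.~Zhou. Semi-supervised learning with the graph Laplacian: the limit of infinite unlabelled data. \emph{NIPS} (2009).
\bibitem[Pon04]{Pon04} A.~C.~Ponce. An estimate in the spirit of Poincar\'e's inequality. \emph{J. Eur. Math. Soc.} 6 (2004).
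\bibitem[RU68]{RU68} J.~R.~Rice and K.~H.~Usow. The Lawson algorithm and extensions. \emph{Math. Comp.} 22 (1968).
\bibitem[ST19]{ST19} D.~Slep\v{c}ev and M.~Thorpe. Analysis of $p$-Laplacian regularization in semisupervised learning. \emph{SIAM J. Math. Anal.} 51 (2019).
\bibitem[Sto26]{Sto26} J.~Storn. The dual IRLS scheme for (hyper-)graph $p$-Laplacians and $\ell^p$ regression with large exponents. arXiv:2603.26061 (2026).
\bibitem[Tol84]{Tol84} P.~Tolksdorf. Regularity for a more general class of quasilinear elliptic equations. \emph{J. Differential Equations} 51 (1984).
\bibitem[ZGL03]{ZGL03} X.~Zhu, Z.~Ghahramani, and J.~Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. \emph{ICML} (2003).
\end{thebibliography}

\end{document}
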